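\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\vc}{d_{\mathrm{VC}}}
\newcommand{\lit}{d_{\mathrm{LD}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\adept}{\texttt{ADEPT}}

\title{Regret and Oracle Complexity in Agnostic Online Learning:\\ A Short Proof by Survival Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

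\begin{document}
\maketitle

\begin{abstract}
An online learner that makes at most $M$ mistakes on realizable data can be turned into an agnostic learner with regret $\calO(\sqrt{TM\log T})$. Attias, Hanneke and Ramaswami showed that their reduction, \adept, achieves this with only $\calO(t^{\vc})$ copies of the base learner and $\calO(t^{\vc})$ additional weak-consistency queries in round $t$, where $\vc$ is the VC dimension. We give a short, self-contained proof of their theorem for the unmodified algorithm. We describe a single random expert that may die in any round, and observe that \adept{} predicts like this expert conditioned on being alive. The regret bound follows by estimating, from above and from below, the probability that the expert outlives the game. The binomial recursion and the pruning inequality of the original proof become unnecessary, and Hoeffding's lemma is not used. The same argument shows that the binomial weights can be removed from the algorithm. Combined with subsampling, it gives the same order of regret with $\tilde{\calO}(T^{\vc/2})$ copies in expectation, for fixed $M$ and $\vc$.
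\end{abstract}

\section{Introduction}

In online classification, a learner labels a stream of instances one at a time and is told the correct label after each guess. It is judged by its regret, the number of mistakes it makes beyond those of the best concept in a class $\calC$ \cite{CL06}. When some concept is always correct, the optimal deterministic mistake bound is the Littlestone dimension $\lit$ \cite{Lit88}. For arbitrary labels, Ben-David, P\'al and Shalev-Shwartz \cite{BPS09} obtain regret $\calO(\sqrt{TM\log T})$ over $T$ rounds by aggregating $\calO(T^M)$ copies of a realizable learner with mistake bound $M$.

This number of copies is especially costly when the class is available only through an offline oracle, because the known realizable learners then have $M=2^{\calO(\lit)}$ \cite{AAD23,KS24,AHR25}. Attias, Hanneke and Ramaswami \cite{AHR26} replaced the exponent $M$ by the VC dimension. Their reduction, \adept, merges copies that have produced the same labels and deletes copies whose labels no concept can produce. Sauer's lemma bounds the number that remain.

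The work in their proof is to show that merging and deleting do not damage the regret. They establish a recursion for sums of binomial coefficients, and then redo the analysis of exponential weights on a changing tree, with one potential before each label is revealed and another after. We know of no other proof of their theorem.\footnote{Appendix~\ref{app:related} discusses earlier work and the sources of the ideas used here.} This leads us to ask:
\begin{center}
\emph{Is there a description of \adept{} in which merging and pruning need no analysis of their own?}
\end{center}
There is. Pick one expert of \cite{BPS09} at random. Kill it when its labels become unrealizable, and kill it with a fixed probability each time it predicts wrongly. Then \adept{} predicts like this expert conditioned on being alive. If \adept{} errs often, survival is therefore unlikely. If some concept errs rarely, survival cannot be too unlikely, because we may have picked the expert that follows that concept. Comparing these two statements gives the regret bound.

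\paragraph{Our Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A short proof of the main theorem of \cite{AHR26} (Section~\ref{sec:main}).} We prove the regret, memory and query guarantees for the original algorithm, with its original learning rate, against adaptive adversaries. The regret analysis uses one counting observation and the chain rule for probabilities. Table~\ref{tab:compare} shows what is removed.
\item \textbf{Two by-products (Corollary~\ref{cor:simple} and Section~\ref{sec:tradeoff}).} Changing how the expert is drawn gives a simpler algorithm. Changing when it dies, together with a subsampling lemma, gives a better tradeoff between regret and oracle calls. The proof of the main theorem uses neither result.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.52\linewidth}p{0.40\linewidth}}
\toprule
\textbf{Step in \cite[Appendix C]{AHR26}} & \textbf{What takes its place}\\
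\midrule
Children weigh no more than their parent: Pascal's identity, re-indexing and a boundary case & Nothing; no identity between weights is needed\\[3pt]
Comparison of two potentials across a pruning step & An expert alive now was alive earlier\\[3pt]
Hoeffding's lemma for the loss update & The exact probability of surviving one coin toss\\[3pt]
The best path passes two filters, and its final weight is evaluated & Each of $N$ experts is drawn with probability $1/N$\\
\bottomrule
\end{tabular}
\caption{\textbf{The two regret analyses.} Both proofs obtain the resource bounds from Sauer's lemma.}
\label{tab:compare}
\end{table}

\section{The Learning Model: Online Classification with a Weak Consistency Oracle}

Let $\calC\subseteq\{0,1\}^{\calX}$ be a nonempty class of VC dimension $\vc$, and let $T\ge2$. In each round $t\in[T]$:
\begin{enumerate}[itemsep=0pt]
\item The adversary commits to a pair $(x_t,y_t)\in\calX\times\{0,1\}$ and shows $x_t$.
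\item The learner makes a randomized prediction $\hat y_t\in\{0,1\}$.
\item The label $y_t$ is disclosed.
\end{enumerate}
The adversary is adaptive. It may use everything that happened in earlier rounds, but not the learner's coins for round $t$. We write
\[
L_T(c)=\sum_{t=1}^T\ind[c(x_t)\ne y_t],\qquad
L^*=\min_{c\in\calC}L_T(c),\qquad
\Reg_T=\sum_{t=1}^T\ind[\hat y_t\ne y_t]-L^*.
\]

\begin{definition}[Weak Consistency Oracle]
A finite labeled sequence is \emph{realizable} if some $c\in\calC$ agrees with all its labels. The weak consistency oracle reports whether a given sequence is realizable.
\end{definition}

A \emph{base learner} $\calA$ is a deterministic online learner that errs at most $M$ times on every realizable sequence. As in \cite{AHR26}, the memory of a reduction is the number of label prefixes it keeps times the size of the state stored for each.

\section{Background: The \adept{} Reduction and its Original Analysis}

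We view a string $u\in\{0,1\}^t$ as a labeling of $x_1,\dots,x_t$. Let $\calA(u_{1:s-1},x_s)$ be the prediction of $\calA$ on $x_s$ after it is fed $(x_1,u_1),\dots,(x_{s-1},u_{s-1})$. Define
\[
K(u)=\{s\le t: u_s\ne\calA(u_{1:s-1},x_s)\},\qquad
L_r(u)=|\{s\le r:u_s\ne y_s\}|\quad(r\le t).
\]
Thus $K(u)$ is the set of rounds on which $\calA$ errs when taught $u$.

A \emph{schedule} is a subset of $[T]$ with at most $M$ elements. The reduction of \cite{BPS09} has one expert per schedule. This expert overrules $\calA$ on the scheduled rounds and feeds its own guesses back to $\calA$. For $1\le M\le T$, the number $N$ of schedules satisfies the standard estimate (Appendix~\ref{app:prelim})
\begin{equation}\label{eq:B}
\ln N\le B:=M\ln(eT/M).
\end{equation}
Algorithm~\ref{alg:adept} stores label prefixes in place of schedules.

\begin{algorithm}[ht]
\caption{\adept{} \cite{AHR26}}
\label{alg:adept}
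\textbf{Subroutines:} Base learner $\calA$ with mistake bound $M$; weak consistency oracle.\\
\textbf{Initialize:} $V_0$ contains only the empty string, and $\eta=\sqrt{8B/T}$.\\[3pt]
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item \textbf{Extend:} Receive $x_t$. For each $v\in V_{t-1}$, compute $\calA(v,x_t)$ and query the oracle on both one-bit extensions of $v$. Let $V_t$ consist of the extensions $u$ that are realizable and have $|K(u)|\le M$.
\item \textbf{Predict:} Output the last bit of a string $u\in V_t$ drawn with probability proportional to
\begin{equation}\label{eq:weights}
w_t(u)=W_t(u)\,e^{-\eta L_{t-1}(u)},\qquad\text{where}\quad W_t(u)=\sum_{j=0}^{M-|K(u)|}\binom{T-t}{j}.
\end{equation}
\item \textbf{Update:} Receive $y_t$ and compute $L_t(u)$ for each $u\in V_t$.
\end{enumerate}
\end{algorithm}

The condition $|K(u)|\le M$ holds for every realizable $u$, by the mistake bound. Hence \emph{$V_t$ is exactly the set of realizable labelings of $x_1,\dots,x_t$.}

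\paragraph{The obstacle: prefixes split and disappear.}
The usual analysis of exponential weights concerns a fixed pool of experts, whereas $V_t$ changes every round. For this reason, \cite[Lemmas C.1--C.3]{AHR26} follows the total weight through each splitting, pruning and loss update.

\paragraph{Removing the obstacle.}
As noted in \cite{AHR26}, $W_t(u)$ counts the schedules that lead to $u$. We use this fact to realize the weights of all rounds as probabilities in one experiment. Splitting is then a partition of an event, and pruning is passage to a smaller event.

\section{One Random Expert and its Survival Probability}\label{sec:main}

The following is Theorem 4.1 of \cite{AHR26}, with explicit constants.

\begin{theorem}[Main Theorem: Regret, Memory, and Queries]\label{thm:main}
Suppose the base learner $\calA$ has mistake bound $M$, and that in round $t$ its state has size $S_{\calA}(t)$ and it makes $Q_{\calA}(t)$ weak-consistency queries. For every adaptive adversary, \adept{} satisfies:
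\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \underline{Regret:} $\E[\Reg_T]=\calO(\sqrt{TM\log T})$. For $1\le M\le T$, the bound is $2\sqrt{TM\ln(eT/M)}$.
\item \underline{Memory Complexity:} $|V_t|\le e\,t^{\vc}$, so the memory in round $t$ is $\calO(t^{\vc}S_{\calA}(t))$.
\item \underline{Query Complexity:} Round $t$ uses at most $e\,t^{\vc}(2+Q_{\calA}(t))$ oracle calls.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Resources:} By Sauer's lemma (Lemma~\ref{lem:sauer}), $V_{t-1}$ and $V_t$ each have at most $\sum_{i\le\vc}\binom ti\le e\,t^{\vc}$ elements. Each prefix holds one state of $\calA$, and extending it costs one step of $\calA$ and two further queries.

For the regret, assume $1\le M\le T$. The other cases hold for any learning rate: if $M=0$, there is only one realizable labeling and the regret is zero; if $M>T$, the regret is at most $T\le\sqrt{TM}$.

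\smallskip\noindent
\underline{The random expert:} Fix any sequence $(x_t,y_t)_{t\le T}$. It determines the probability $\ell_t$ that \adept{} errs in round $t$. Draw a schedule $I$ uniformly at random. In round $t$ the expert, if still alive, guesses
\[
U_t=\calA(U_{1:t-1},x_t)\oplus\ind[t\in I]
\]
and then faces two tests:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $U_{1:t}$ is not realizable, it dies.
\item If $U_t\ne y_t$, it tosses a fresh coin and dies with probability $\gamma=1-e^{-\eta}$.
\end{enumerate}
Let $F_t$ be the event that it is alive just after test (i) of round $t$.

\smallskip\noindent
\underline{\adept{} predicts like a survivor:} Let $u\in V_t$. The event $F_t\cap\{U_{1:t}=u\}$ occurs exactly when $I\cap[t]=K(u)$ and the expert survives $L_{t-1}(u)$ coin tosses. There are $W_t(u)$ such schedules, since they are obtained from $K(u)$ by adding at most $M-|K(u)|$ of the last $T-t$ rounds. So
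\begin{equation}\label{eq:law}
\Prob(F_t,\ U_{1:t}=u)=w_t(u)/N .
\end{equation}
These events partition $F_t$. Given $F_t$, the guess $U_t$ is therefore distributed like the prediction of \adept, and test (ii) kills the expert with probability $\gamma\ell_t$.

\smallskip\noindent
\underline{Two bounds on survival:} Let $u^*$ be the labeling of $x_1,\dots,x_T$ by a best concept. With probability $1/N$ we draw $I=K(u^*)$. The expert then follows $u^*$, never fails test (i), and needs to survive $L^*$ tosses. This gives the first inequality in
\begin{equation}\label{eq:key}
\boxed{\ \frac{e^{-\eta L^*}}{N}\ \le\ \Prob(\text{the expert never dies})\ \le\ \prod_{t=1}^T(1-\gamma\ell_t)\ \le\ e^{-\gamma\sum_t\ell_t}.\ }
\end{equation}
The second is the chain rule over the $2T$ tests, with the factor for each test (i) bounded by $1$.

Taking logarithms gives $\gamma\sum_t\ell_t\le\eta L^*+B$. Since $\gamma\ge\eta-\eta^2/2$ and $\sum_t\ell_t\le T$,
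\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ell_t-L^*\le\frac B\eta+\frac{\eta T}{2}=\frac{5}{\sqrt8}\sqrt{TB}\le2\sqrt{TB}.
\end{equation}
This holds for every sequence, including the one an adaptive adversary produces. Given the past and $(x_t,y_t)$, the learner errs with probability $\ell_t$. The expectation of the left side of \eqref{eq:regret} is thus $\E[\Reg_T]$.
\end{proof}

\paragraph{Consequences of the Proof.}
The binomial sums in \adept{} come only from drawing $I$ uniformly. If the rounds enter $I$ independently, the weights become simpler: a prefix has its weight divided by $t$ when it overrules $\calA$ in round $t$, and multiplied by $e^{-\eta}$ when it is wrong.

\begin{corollary}[A Reduction without Binomial Weights]\label{cor:simple}
In Algorithm~\ref{alg:adept}, replace $W_t(u)$ by $\prod_{s\in K(u)}1/s$, omit the test $|K(u)|\le M$, and use any $\eta>0$. The resource bounds of Theorem~\ref{thm:main} remain valid, and with $B'=(M+1)\ln(T+1)$,
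\[
\E[\Reg_T]\le\eta\,\E[L^*]+B'/\eta+B'.
\]
In particular, if $L^*\le k$ for a known $k\ge1$, then $\eta=\sqrt{B'/k}$ gives expected regret at most $2\sqrt{kB'}+B'$.
\end{corollary}

Appendix~\ref{app:proofs} proves the corollary. It also shows how to lower the constant $2$ in Theorem~\ref{thm:main} to the value $1/\sqrt2$ that appears inside the proof in \cite{AHR26}.

\subsection{Trading Regret for Fewer Oracle Calls}\label{sec:tradeoff}

The upper bound in \eqref{eq:key} ignores what test (i) checks, so we are free to prune more. We do so by letting prefixes branch only on a random subset of the rounds.

\begin{theorem}[Subsampled Branching]\label{thm:tradeoff}
Let $1\le M\le T$ and $Q=\max_{t\le T}Q_{\calA}(t)$. For every $p\in[1/T,1]$ there is a learner such that, against every adaptive adversary,
\[
\E[\Reg_T]\le2\sqrt{TB}+4B/p .
\]
In each round, in expectation, it keeps at most $e(pT)^{\vc}$ prefixes and makes at most $e(pT)^{\vc}(2+Q)$ weak-consistency queries.
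\end{theorem}

Consider $M$, $Q$ and $\vc$ as constants. Taking $p=\sqrt{B/T}$ gives regret at most $6\sqrt{TB}$ with $\tilde{\calO}(T^{1+\vc/2})$ expected queries in total, compared with $\calO(T^{1+\vc})$ for \adept. Taking $p=T^{a-1}$ with $0<a\le1/2$ gives regret $\tilde{\calO}(T^{1-a})$ with $\calO(T^{1+a\vc})$ expected queries. With a worst-case budget of that order, \cite[Theorem 4.5]{AHR26} obtains regret $\tilde{\calO}(T^{1-a/2})$, using the adversarial laws of large numbers of \cite{ABD21}. The gain comes from updating the losses on every round, sampled or not. The proof is in Appendix~\ref{app:tradeoff}.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Exponential Weights.}
Without test (i), inequality \eqref{eq:key} is the bound of Littlestone and Warmuth for randomized weighted majority \cite{LW94}. With it, the probability of surviving $t$ rounds equals the potential of \cite{AHR26} divided by $N$. Our contribution is the representation \eqref{eq:law}, under which the properties of that potential need no separate verification.

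Probabilistic readings of exponential weights are old. Vovk \cite{Vov99} aggregates over the runs of a stochastic strategy, and the shrinking dartboard of \cite{GVW10} treats a weight as the chance that an expert is retained. Binomial weights that count continuations appear in \cite{CFHW96}. Branching and growing pools are studied in \cite{GCGM13,MM17}, and decaying priors like that of Corollary~\ref{cor:simple} are standard for growing pools. Pools with deletions also appear in \cite[Lemma 3.1]{GQ26}.

\paragraph{Agnostic-to-Realizable Reductions.}
Mistake schedules are due to \cite{BPS09}. Pruning them with an oracle, and counting what remains by Sauer's lemma, is due to \cite{AHR26}. The reduction of \cite{HMR23} also has a short analysis, but it keeps one expert per schedule. Running a realizable learner on all labelings of a random sample is an idea of \cite{HKLM22}, carried over to online learning in \cite{RST24}. Theorem~\ref{thm:tradeoff} combines that idea with the weights of \adept{} and a union bound that handles adaptive adversaries.

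\paragraph{Oracle Complexity.}
The recent papers \cite{Li26,Wu26} prove query lower bounds for realizable transductive learning, where the instances are known in advance.

\section{Additional Preliminaries}\label{app:prelim}

A set of points is \emph{shattered} by $\calC$ if all its labelings are realizable, and $\vc$ is the largest size of a shattered set. For completeness, we prove the two classical counting facts used above. Estimate \eqref{eq:B} follows from
\[
(M/T)^M N\le\sum_{j=0}^M\binom Tj(M/T)^j\le(1+M/T)^T\le e^M .
\]

\begin{lemma}[Sauer's Lemma \cite{Sau72}]\label{lem:sauer}
Any sequence of $t$ points has at most $\sum_{i\le\vc}\binom ti$ realizable labelings.
\end{lemma}

\begin{proof}
Following \cite{Paj85}, we show by induction on $t$ that every $V\subseteq\{0,1\}^t$ shatters at least $|V|$ sets of coordinates. The case $t=0$ is clear. Otherwise, split $V$ by its last bit into $V^0,V^1\subseteq\{0,1\}^{t-1}$. A set $S$ shattered by either part is shattered by $V$. If both parts shatter $S$, then $V$ also shatters $S\cup\{t\}$. So $V$ shatters at least $|V^0|+|V^1|$ sets. When $V$ is the set of realizable labelings, every shattered set has at most $\vc$ elements.
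\end{proof}

\section{Remaining Proofs for Section~\ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
The sets $V_t$ are unchanged, and so are the resource bounds. Put each $s\in[T]$ into $I$ independently with probability $1/(s+1)$. For $K\subseteq[t]$,
\[
\Prob(I\cap[t]=K)=\prod_{s\le t}\frac{s}{s+1}\prod_{s\in K}\frac1s=\frac1{t+1}\prod_{s\in K}\frac1s .
\]
Thus \eqref{eq:law} holds for the new weights with $t+1$ in place of $N$, and the algorithm again predicts like a survivor. Moreover, $\Prob(I=K(u^*))\ge e^{-B'}$. The argument for \eqref{eq:key} now gives $\gamma\sum_t\ell_t\le\eta L^*+B'$. Since $\gamma\ge\eta/(1+\eta)$, we get $\sum_t\ell_t\le(1+\eta)(L^*+B'/\eta)$. Take expectations.
\end{proof}

\paragraph{The sharper constant.}
For $1\le M\le T$, \adept{} in fact has expected regret at most $\sqrt{TB/2}$. Here, and only here, we use the textbook bound \cite[Theorem 2.2]{CL06}: for any forecasts $f_{i,t}\in[0,1]$ of $N$ experts, their averages $\bar f_t$ under the weights $\exp(-\eta\sum_{s<t}|f_{i,s}-y_s|)$ satisfy
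\[
\sum_{t=1}^T|\bar f_t-y_t|-\min_i\sum_{t=1}^T|f_{i,t}-y_t|\le\frac{\ln N}{\eta}+\frac{\eta T}{8}.
\]
We apply the abstention device for specialist experts \cite{FSSW97,CV09}. Let $P_t$ be the probability that \adept{} predicts $1$. Run one expert per schedule, without test (ii), and let an expert forecast $P_t$ in every round from its death onward.

In round $t$, exactly $W_t(u)$ live experts have guessed $u\in V_t$, and each has past loss $L_{t-1}(u)$. The weighted average of the live experts is therefore $P_t$. The dead experts all forecast $P_t$, so $\bar f_t=P_t$ and $|\bar f_t-y_t|=\ell_t$. The expert with schedule $K(u^*)$ has loss $L^*$. Hence $\sum_t\ell_t-L^*\le B/\eta+\eta T/8=\sqrt{TB/2}$.

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

We first define the learner. We then show that it competes with each of its prefixes (Lemma~\ref{lem:compete}), and that every concept is close to some prefix (Lemma~\ref{lem:cover}).

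\paragraph{Subsampled version of \adept.}
In round $t$, after the adversary commits to $(x_t,y_t)$, the learner draws an independent bit $\sigma_t$ with mean $p$. Let $R_t=\{s\le t:\sigma_s=1\}$. The learner keeps the set $V_t$ of realizable labelings of $(x_s)_{s\in R_t}$. Each labeling has a copy of $\calA$ that has been fed exactly that labeled subsequence.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $\sigma_t=1$, the labelings are extended as in Algorithm~\ref{alg:adept}. Each $u\in V_t$ \emph{votes} for its label $u_t$.
\item If $\sigma_t=0$, then $V_t=V_{t-1}$. Each $u$ votes for the prediction of its copy on $x_t$, and the copy is then restored to its previous state.
\end{itemize}
Now $K(u)\subseteq R_t$ denotes the sampled rounds on which the copy erred. The loss $L_r(u)$ counts all rounds $s\le r$ on which the restriction of $u$ to $R_s$ voted against $y_s$. The learner outputs the vote of a labeling drawn according to the weights \eqref{eq:weights}. Let $\ell_t$ be the probability that this vote is wrong, given the examples and the sampling bits through round $t$.

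\begin{lemma}[Competing with Every Prefix]\label{lem:compete}
For all examples, all sampling bits, and all $u\in V_T$, we have $\sum_t\ell_t\le L_T(u)+2\sqrt{TB}$.
\end{lemma}

\begin{proof}
Fix the examples and the bits, and draw a uniform schedule $I$. On sampled rounds, the random expert acts as in Section~\ref{sec:main}, applied to the sampled subsequence. On an unsampled round $t$, it guesses the prediction of its copy of $\calA$ without updating the copy, and test (i) kills it exactly when $t\in I$. Test (ii) applies in every round.

The expert is alive after test (i) of round $t$ and holds $v\in V_t$ exactly when $I\cap[t]=K(v)$ and it has survived $L_{t-1}(v)$ tosses. This event has probability $w_t(v)/N$, and on it the expert's guess is the vote of $v$. So the upper bounds in \eqref{eq:key} hold. The draw $I=K(u)$ gives the lower bound $e^{-\eta L_T(u)}/N$. Conclude as in \eqref{eq:regret}.
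\end{proof}

For $c\in\calC$, let $D(c)$ be the number of rounds $t\in[T]$ on which $\calA$, after being fed $(x_s,c(x_s))_{s\in R_{t-1}}$, mispredicts $c(x_t)$.

\begin{lemma}[A Subsample Teaches Every Concept]\label{lem:cover}
Against every adaptive adversary, $\E[\max_{c\in\calC}D(c)]\le4B/p$.
\end{lemma}

\begin{proof}
Fix a schedule $J$. Let $z_1,z_2,\dots$ be the guesses of the expert of Section~\ref{sec:main} with $I=J$, run on the full sequence and without test (ii). Set $\delta_t=1$ if this expert is alive after round $t$ and a separate copy of $\calA$, fed $(x_s,z_s)_{s\in R_{t-1}}$, mispredicts $z_t$ on $x_t$. Otherwise set $\delta_t=0$. Write $D_J=\sum_t\delta_t$. Every concept is followed by the expert of some schedule, so $\max_cD(c)\le\max_JD_J$.

The rounds with $\sigma_t\delta_t=1$ are mistakes of $\calA$ on a single realizable sequence, so $\sum_t\sigma_t\delta_t\le M$. Also, $\delta_t$ is determined before $\sigma_t$ is drawn. Conditioned on everything before that draw, $2^{-\sigma_t\delta_t}$ has mean $1-p\delta_t/2\le e^{-p\delta_t/2}$. Iterating over $t$ gives
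\[
2^{-M}\,\E\big[e^{pD_J/2}\big]\le\E\Big[\prod_{t=1}^T2^{-\sigma_t\delta_t}e^{p\delta_t/2}\Big]\le1 .
\]
By Jensen's inequality, \eqref{eq:B} and $M\le B$,
\[
\exp\Big(\frac p2\,\E\big[\max_JD_J\big]\Big)\le\sum_J\E\big[e^{pD_J/2}\big]\le2^MN\le e^{2B}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $u\in V_T$ be the labeling of the sampled points by a best concept $c^*$. Its votes differ from $c^*$ on at most $D(c^*)$ rounds, so $L_T(u)\le L^*+\max_cD(c)$. Lemmas~\ref{lem:compete} and~\ref{lem:cover} give the regret bound.

Since $|R_t|$ is binomial with parameters $t$ and $p$, and $pT\ge1$, Lemma~\ref{lem:sauer} gives
\[
\E|V_t|\le\sum_{i\le\vc}\E\binom{|R_t|}{i}=\sum_{i\le\vc}\binom ti p^i\le e\,(pT)^{\vc}.
\]
Round $t$ makes at most $(2+Q)|V_{t-1}|$ queries, which gives the query bound.
\end{proof}

\end{document}
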